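# Sequential Approximation in Hilbert Spaces: A Short Proof of the Convergence of SAOC

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof of Romero's convergence theorem for *Sequential Approximation with Optimal Coefficients (SAOC)* is given. The theorem concerns any family of nonzero vectors in a Hilbert space. It says that an *SAOC* defined at every step converges to the best approximation of the target from the closed span of the family. The proof rests on one expansion of a squared norm, which shows at once that the sequence converges and that its limit is optimal. It does not use nested subspaces, the projection theorem, weak compactness or a recursive error bound. It also applies when a fixed optimality factor is allowed in the choice of each new vector.

## 1 Introduction

A sequential method approximates a vector $f$ by linear combinations of a given family of vectors, using one more member of the family at each step. Two questions arise. Do the approximations converge? If so, is their limit as close to $f$ as the family permits? For *SAOC*, Theorem 2 of [Romero 2000] answers yes to both, without assuming that the family is countable, normalized or of dense span.

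The original proof treats the two questions separately. So do the arguments known to us for the closely related orthogonal greedy algorithm, when the span is not assumed to be dense. Some produce a limit and then identify it. Others control the error and leave the existence of the limit to the projection theorem.

Here both answers are read from one formula. If $X_N$ is the $N$th approximation and $y$ is a fixed finite linear combination of the family, then

$$\|X_N-y\|^2+\|f-X_N\|^2\longrightarrow\|f-y\|^2 .$$

Choose $y$ almost as close to $f$ as possible. The second term on the left then takes up almost all of the right side, so the first term must be small. Hence the $X_N$ eventually stay in a small ball, and their error is almost optimal.

The theorem is Romero's, and the formulas (1)–(4) below are standard. Our contribution is this way of concluding. It amounts to keeping a term that the usual error estimate for greedy algorithms discards [Barron et al. 2008].

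Section 2 lists the facts about Hilbert spaces that are needed, and Section 3 recalls the method. The theorems are proved in Section 4. Section 5 credits earlier proofs and compares them with this one.

## 2 Preliminaries

Throughout, $H$ is a complex Hilbert space whose inner product is linear in the first argument. The real case is identical. We use completeness, the triangle inequality, the continuity of the inner product, and the expansion

$$\|x+z\|^2=\|x\|^2+\|z\|^2+2\,\mathrm{Re}\langle x,z\rangle. \tag{1}$$

For $v\neq0$, completing the square in (1) gives

$$\|x-\mu v\|^2=\|x\|^2-\frac{|\langle x,v\rangle|^2}{\|v\|^2}+\|v\|^2\left|\mu-\frac{\langle x,v\rangle}{\|v\|^2}\right|^2,$$

and so

$$\min_{\mu\in\mathbb C}\|x-\mu v\|^2=\|x\|^2-\frac{|\langle x,v\rangle|^2}{\|v\|^2}. \tag{2}$$

## 3 The method and its basic properties

Fix $f\in H$ and a nonempty family $\{v_\omega\}_{\omega\in\Omega}$ of nonzero vectors of $H$. The indices $\omega$ are called *frequencies*. Let $S$ be the space of finite linear combinations of the $v_\omega$, and put

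$$d=\inf_{y\in S}\|f-y\|.$$

**Definition** [Romero 2000]**.** An *SAOC* of $f$ is a sequence $\{X_N\}_{N\geqslant0}$, with frequencies $\omega_1,\omega_2,\dots$, such that $X_0=0$ and, for every $N\geqslant1$:

(a) $X_N$ is the point of $\mathrm{span}\{v_{\omega_1},\dots,v_{\omega_N}\}$ nearest to $f$.

(b) $\|f-X_N\|^2\leqslant\|f-X_{N-1}-\mu v_\omega\|^2$ for all $\mu\in\mathbb C$ and $\omega\in\Omega$.

We write $r_N=f-X_N$ for the residue.

**Remarks.** Formula (2) turns each condition into a statement about inner products.

- By (a), subtracting a multiple of $v_{\omega_j}$, with $j\leqslant N$, cannot shorten $r_N$. So (2) gives

$$\langle r_N,v_{\omega_j}\rangle=0\quad(1\leqslant j\leqslant N),\qquad\text{and hence}\qquad\langle r_N,X_N\rangle=0. \tag{3}$$

- By (2), condition (b) at step $N+1$ says exactly that

$$\frac{|\langle r_N,v_\omega\rangle|^2}{\|v_\omega\|^2}\leqslant\|r_N\|^2-\|r_{N+1}\|^2\qquad(\omega\in\Omega). \tag{4}$$

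## 4 Main results

### 4.1 Existence

For completeness we include Theorem 1 of [Romero 2000]. Its hypotheses play no part in Section 4.2.

**Theorem 1.** Let $\Omega$ be a compact topological space, and let $\omega\mapsto v_\omega$ be continuous. Then, at every step $N\geqslant1$, the infimum of $\|r_{N-1}-\mu v_\omega\|^2$ over $\mu$ and $\omega$ is attained, and $\omega_N$ and $X_N$ can be chosen to satisfy (a) and (b).

**Proof.** By (2), $\min_\mu\|r_{N-1}-\mu v_\omega\|^2$ is continuous in $\omega$, so it has a minimizer $\omega_N$. Define $X_N$ by (a), which is possible because the span there is finite-dimensional. That span contains every vector $X_{N-1}+\mu v_{\omega_N}$, so (b) holds. □

### 4.2 Convergence

The next statement is Theorem 2 of [Romero 2000] in full, with its original labels.

**Theorem 2.** Let $\{X_N\}_{N\geqslant0}$ be an *SAOC* of $f$, defined for every $N$.

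(T2a) $X_N$ converges in norm to some $g\in H$.

(T2b) The limit has the following properties.

- (T2b1) $\langle g-X_N,v_\omega\rangle\to0$ for every $\omega\in\Omega$.
- (T2b2) $\langle f,v_\omega\rangle=\langle g,v_\omega\rangle$ for every $\omega\in\Omega$. Moreover:
  - (T2b21) $\langle f-g,X_N\rangle=0$ for every $N\geqslant0$.
  - (T2b22) $\langle g-X_M,v_{\omega_j}\rangle=0$ whenever $1\leqslant j\leqslant M$.
- (T2b3) $\langle f-g,g\rangle=0$.
- (T2b4) $\|f-g\|=d$.

(T2c) If some subfamily of $\{v_\omega\}$ has dense span in $H$, then $g=f$.

**Remark.** Allowing convergent infinite combinations in the definition of $d$ does not change its value, since they lie in the closure of $S$.

**Proof.** The right side of (4) telescopes, so $\sum_N|\langle r_N,v_\omega\rangle|^2\leqslant\|f\|^2\|v_\omega\|^2$. The terms of this series tend to $0$, and taking finite linear combinations gives

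$$\langle r_N,y\rangle\longrightarrow0\qquad(y\in S). \tag{5}$$

Fix $y\in S$ and apply (1) to $f-y=r_N+(X_N-y)$. By (3), the cross term is $-2\,\mathrm{Re}\langle r_N,y\rangle$, which tends to $0$. Therefore

$$\|X_N-y\|^2+\big(\|r_N\|^2-d^2\big)\longrightarrow\|f-y\|^2-d^2. \tag{6}$$

Both summands on the left are nonnegative, because $X_N\in S$. Given $\varepsilon>0$, choose $y\in S$ that makes the right side less than $\varepsilon^2$. Then, for all large $N$,

$$\|X_N-y\|<\varepsilon\qquad\text{and}\qquad 0\leqslant\|r_N\|^2-d^2<\varepsilon^2 .$$

So $\{X_N\}$ is a Cauchy sequence, and its limit $g$ satisfies $\|f-g\|=d$. This proves (T2a) and (T2b4). It also proves (T2c), where $d=0$.

The other items follow from the continuity of the inner product, which gives (T2b1) directly. It turns (5) into $f-g\perp S$, which contains (T2b2) and (T2b21). Letting $N\to\infty$ in (T2b21) gives (T2b3). Finally, $g-X_M=r_M-(f-g)$ is a difference of two vectors orthogonal to $v_{\omega_j}$ for $j\leqslant M$, which is (T2b22). □

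Section 9 of [Romero 2000] suggests that convergence should survive if (b) is relaxed by an optimality factor. The proof above confirms this, and shows that (a) can be relaxed too.

**Corollary 1.** Let $0<\alpha\leqslant1$. Let $\{X_N\}_{N\geqslant0}$ be any sequence in $S$ whose residues satisfy $\langle r_N,X_N\rangle\to0$ and

$$\alpha^2\,\frac{|\langle r_N,v_\omega\rangle|^2}{\|v_\omega\|^2}\leqslant\|r_N\|^2-\|r_{N+1}\|^2\qquad(N\geqslant0,\ \omega\in\Omega).$$

Then all the conclusions of Theorem 2 other than (T2b22) hold. If the sequence satisfies (a), then (T2b22) holds as well.

**Remark.** The frequencies used by $X_N$ may change completely from one step to the next. For families with dense span, results of this kind are known, even with variable factors ([Temlyakov 2000], [Dereventsov & Temlyakov 2019]). We include the corollary to show how little the proof uses.

**Proof.** Telescoping gives (5) as before. The cross term in the derivation of (6) gains the summand $2\,\mathrm{Re}\langle r_N,X_N\rangle$, so it still tends to $0$. After (6), formula (3) is used only for (T2b22). □

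## 5 Related work

If $\omega_N$ is chosen as in the proof of Theorem 1, *SAOC* is Orthogonal Matching Pursuit [Pati et al. 1993], also called the Orthogonal Greedy Algorithm [DeVore & Temlyakov 1996]. The convergence proofs for that algorithm discussed below adapt to *SAOC*, so they belong in the comparison. Each starts from some form of (3) and (4). They differ in what comes next.

### 5.1 Nested subspaces

In [Romero 2000], the inclusion of each span in the next gives $\langle r_M,r_N\rangle=\|r_M\|^2$ for $M\geqslant N$, and hence the Cauchy property. A second argument passes to the limit in (b) to obtain $f-g\perp S$. A third deduces that $g$ is optimal. In [Temlyakov 2000], the limit also comes from projections onto increasing subspaces, and it is then identified by contradiction.

The present proof never compares two residues other than through (4), and it has no separate stage that identifies the limit. The nested argument does have one advantage: it proves (T2a) from (a) alone.

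### 5.2 Error reduction

Our closest source is the proof of Theorem 2.3 in [Barron et al. 2008], which develops an argument of [DeVore & Temlyakov 1996]. In our notation, the estimate behind its formulas (2.33) and (2.34) is

$$\|r_N\|^2-\|f-y\|^2\leqslant2\,\mathrm{Re}\langle r_N,y\rangle .$$

This is combined with an $\ell^1$ bound on the coefficients of $y$ to get a quadratic recursion, which is solved by induction. The outcome is a rate for the error, which our proof does not provide. When $d>0$, one further argument is needed to pass from the errors to the convergence of the vectors $X_N$.

The difference between the two sides of this estimate is exactly $\|X_N-y\|^2$. Keeping it gives (6), and makes that further argument unnecessary.

It is already known that $\langle r_N,X_N\rangle=0$ can replace full optimality of the coefficients ([Petrova 2016], [Dereventsov & Temlyakov 2019]). The latter paper works in uniformly smooth real Banach spaces and assumes a dense span. It proves convergence by an error reduction lemma followed by an argument by contradiction.

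### 5.3 Weak convergence

Theorem 2 of [Le Bris et al. 2009] treats a family of tensor products with dense span. Its proof extracts weakly convergent subsequences of residues, shows that their limits vanish, and uses orthogonality to obtain convergence in norm. Formula (5) is the elementary part of that idea.

The shortest adaptation of this argument to Theorem 2 that we know adds three steps to (5):

1. Obtain $g$ from the projection theorem for the closure of $S$.
2. Extend (5) to that closure, using the boundedness of the residues.
3. Check that $\|g-X_N\|^2=\langle r_N,g\rangle$, which tends to $0$.

If the first two steps are quoted as standard facts, this is about as short as our proof. Written out, the first is a Cauchy argument with a minimizing sequence, and the second is another approximation argument. The single use of (6) replaces all three steps. It is in this sense, of fewer steps and fewer tools when everything is proved, that we regard the present proof as simpler than those we know.

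The devices in (6) are themselves classical. Expanding a square whose cross term vanishes in the limit is the Hilbert space computation of [Opial 1967]. Comparing with a near-minimizer to obtain a Cauchy sequence is the idea of the textbook proof of the projection theorem.
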